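# THE WORST-CASE COMPLEXITY OF THE PROJECTED POLAK-RIBIÈRE METHOD FOR PROBLEMS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected Polak-Ribière method of Schwartz and Polak discards a conjugate gradient direction that is more than $\sigma$ times as long as the gradient on the free variables. We ask whether this method can be slower than projected steepest descent, and by how much. Consider strongly convex problems with condition number $\kappa$, of any dimension, with the initial cost error small relative to the active set tolerance. For the method with its Armijo rule and no periodic restarts, and for $\kappa$, $\sigma$ and $1/\tau$ above fixed constants, the worst-case number of iterations that reduces the cost error by a factor $\tau$ is of exact order $\kappa\sigma\log(1/\tau)$. Projected steepest descent needs $O(\kappa\log(1/\tau))$.

The lower bound is attained on quadratic programs in which only one bound is ever reached, and it also holds for exact line searches. If the length test is removed, there is no iteration bound in terms of $\kappa$ and $\tau$ alone. One additional reset rule restores the order of steepest descent for every $\sigma$.

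**Key words:** conjugate gradient, projection, simple bounds, almost active constraints, worst-case complexity.

## 1. INTRODUCTION.

We study the problem

$$\mathbf P\qquad \min\{f(x)\mid x\in\mathcal F\},\qquad \mathcal F\triangleq\{x\in\mathbb R^n\mid x^i\ge0,\ i=1,\dots,n\}.$$

The projected Newton method of Bertsekas [Ber.82] takes a scaled gradient step in the variables that are almost at their bounds and a Newton step in the others. Schwartz and Polak [ScP.95] showed that the Newton step may be replaced by any direction that passes a descent test and a length test. Their main example is the Polak-Ribière direction, restricted to the current free variables and kept when that set changes. They proved that accumulation points are stationary and that the active set at a nondegenerate solution is eventually identified. In their experiments the method was much faster than projected steepest descent. Their theory does not say how fast it is before identification.

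Without bounds, a good deal is known. With exact line searches, the Polak-Ribière method converges on strongly convex functions [PoR.69], at a linear rate that depends only on the condition number $\kappa$; see [DFS.23] for an explicit rate. On a quadratic, a wrong first direction can destroy finite termination [CrW.72, Pow.76]. Even then, each later step lowers the cost at least as much as a steepest descent step from the same point.

With bounds, the available estimates concern other methods or use only the angle between the direction and the gradient. Dostál and Schöberl [DoS.05] obtain an $O(\kappa\log(1/\tau))$ bound for a quadratic programming method that restarts when the face changes. Xie and Wright [XiW.21] analyze a projected Newton-CG method, and Wu and Xie [WuX.24] give nonconvex complexity bounds for the method of [Ber.82]. For arbitrary directions whose angle with the negative gradient has cosine $1/\sigma$, the worst case with exact line searches is of order $\kappa\sigma^2\log(1/\tau)$, even without bounds [KGT.17].

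This leaves a natural question. Can bounds make the conjugate gradient method of [ScP.95] slower than the steepest descent method it is meant to improve? We show that they can, and that under the Armijo rule the worst-case loss is of order $\sigma$, where $\sigma$ is the constant in the length test. We know of no earlier lower bound of this kind, and of no earlier upper bound for this method that improves on the factor $\sigma^2$. The loss is caused by the almost active variables, which share a step-size with the free variables but are invisible to the Polak-Ribière formula.

Section 2 states the algorithm and proves the upper bound, which has a nonconvex form as well. It also gives a reset rule that removes the factor $\sigma$. Section 3 constructs quadratic programs that attain the upper bound. Section 4 contains concluding remarks.

## 2. THE ALGORITHM AND AN UPPER BOUND.

For an index set $I$, let $\langle x,y\rangle_I\triangleq\sum_{i\in I}x^iy^i$ and $\|x\|_I^2\triangleq\langle x,x\rangle_I$. Let $[\cdot]_+$ be the projection onto $\mathcal F$, and let $f^*\triangleq\inf_{\mathcal F}f$. The following is Algorithm Model PD of [ScP.95], with the directions (2.37a,b,c) of that paper and unit scaling of the almost active components. Our $\sigma$ is its $\sigma_2$.

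**Algorithm PCG:**

*Data:* $\alpha,\beta,\sigma_1\in(0,1)$, $\sigma\in(1,\infty)$, $\varepsilon>0$, $x_0\in\mathcal F$, and a first trial step $\bar\lambda\ge1$ that is an integer power of $\beta$.

*Step 0:* Set $k=0$.

*Step 1:* Compute $g_k=\nabla f(x_k)$, $r_k=x_k-[x_k-g_k]_+$ and $w_k=\|r_k\|$. If $w_k=0$, stop. Set

$$A_k=\{i\mid x_k^i\le\min\{\varepsilon,w_k\},\ g_k^i>0\},\qquad I_k=\{1,\dots,n\}\setminus A_k. \tag{2.1}$$

*Step 2:* Set $\tilde d_k=-g_k+\mu_kd_{k-1}$, where

$$\mu_k=\frac{\langle g_k,g_k-g_{k-1}\rangle_{I_k}}{\|g_{k-1}\|_{I_k}^2}, \tag{2.2}$$

with $\tilde d_k=-g_k$ if $k=0$ or the denominator vanishes. If

$$\langle\tilde d_k,g_k\rangle_{I_k}\le-\sigma_1\|g_k\|_{I_k}^2\quad\text{and}\quad\|\tilde d_k\|_{I_k}\le\sigma\|g_k\|_{I_k}, \tag{2.3}$$

set $d_k=\tilde d_k$ on $I_k$ and $d_k=-g_k$ on $A_k$. Otherwise *reset*, that is, set $d_k=-g_k$.

*Step 3:* With $x_k(\lambda)\triangleq[x_k+\lambda d_k]_+$, let $\lambda_k$ be the largest of $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ such that

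$$f(x_k)-f(x_k(\lambda))\ge\alpha\Phi_k(\lambda),\qquad \Phi_k(\lambda)\triangleq-\lambda\langle g_k,d_k\rangle_{I_k}+\langle g_k,x_k-x_k(\lambda)\rangle_{A_k}. \tag{2.4}$$

*Step 4:* Set $x_{k+1}=x_k(\lambda_k)$, increase $k$ by one, and return to Step 1. □

Projected steepest descent is the case $\mu_k\equiv0$. An *exact line search* replaces Step 3 by global minimization of $f(x_k(\lambda))$ over $\lambda\ge0$.

**Remark 2.1.** The memorandum [ScP.95] prints $g_k$ in the denominator of (2.2). We read this as a misprint for $g_{k-1}$, since otherwise the formula would not give the conjugate gradient method on a quadratic. As in that paper, the numerator and denominator are both restricted to $I_k$. Section 3 uses this form of (2.2). □

**Assumption 2.2.** The gradient of $f$ is Lipschitz continuous on $\mathcal F$ with constant $1$, and $f(x_0)-f^*\le\varepsilon^2/2$. □

The value $1$ fixes the scale of $f$. The second condition keeps the algorithm in the regime where the threshold in (2.1) is $w_k$. The proofs in this section remain valid if $x_0$ is replaced by any later iterate that satisfies this condition.

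Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\sigma_1,\bar\lambda$ and may change from line to line. We write

$$a_k\triangleq\|g_k\|_{I_k},\quad D_k\triangleq\|d_k\|_{I_k},\quad v_k\triangleq\langle g_k,r_k\rangle^{1/2},\quad u_k\triangleq\|x_{k+1}-x_k\|,\quad \delta_k\triangleq f(x_k)-f(x_{k+1}).$$

Since $r_k^i=\min\{x_k^i,g_k^i\}$, we have $g_k^ir_k^i\ge(r_k^i)^2$, and hence $w_k\le v_k$.

If $f$ is strongly convex with modulus $1/\kappa$, $\kappa\ge1$, then

$$f(x_k)-f^*\le\kappa v_k^2. \tag{2.5}$$

Indeed, $f(x_k)-f^*$ is at most the sum over $i$ of $\max_{t\le x_k^i}\{g_k^it-t^2/2\kappa\}$. The $i$-th term is at most $\kappa(g_k^i)^2/2$ if $g_k^i\le x_k^i$, and at most $g_k^ix_k^i$ otherwise.

**Lemma 2.3.** Suppose that Assumption 2.2 holds, and let $\lambda_*\triangleq\beta(1-\alpha)\sigma_1$. Then $a_k\le w_k\le\varepsilon$, and

$$\lambda_k\ge\lambda_*\min\{1,\ w_k/D_k,\ v_k^2/D_k^2\}, \tag{2.6a}$$

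$$\delta_k\ge c\lambda_kv_k^2, \tag{2.6b}$$

$$u_k\le\lambda_kD_k+(\lambda_k\delta_k/\alpha)^{1/2}. \tag{2.6c}$$

*Proof.* We drop the index $k$. The Lipschitz condition gives $f^*\le f(x-r)\le f(x)-v^2+w^2/2\le f(x)-w^2/2$. Since the cost is nonincreasing, $w\le\varepsilon$.

If $i\in I$ and $g^i>0$, then $x^i>w\ge|r^i|$, so $r^i=g^i$. The same equality holds when $g^i\le0$. Hence $a\le w$ and $v^2=a^2+\langle g,r\rangle_A$.

For $i\in A$, we have $x^i-x^i(\lambda)=\min\{x^i,\lambda g^i\}\ge\min\{1,\lambda\}r^i$. Together with (2.3), this gives

$$\Phi(\lambda)\ge\sigma_1\min\{1,\lambda\}v^2,\qquad \|x(\lambda)-x\|^2\le\lambda^2D^2+\lambda\Phi(\lambda). \tag{2.7}$$

Since $\delta\ge\alpha\Phi(\lambda_k)$ and $\lambda_k\le\bar\lambda$, we obtain (2.6b,c).

Now let $\lambda D\le w$. No component $i\in I$ with $g^i>0$ is clipped by the projection, and clipping a component with $g^i\le0$ can only lower $\langle g,x(\lambda)-x\rangle$. Thus $\langle g,x(\lambda)-x\rangle\le-\Phi(\lambda)$, and

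$$f(x(\lambda))-f(x)\le-\Phi(\lambda)+\tfrac12\lambda^2D^2+\tfrac12\lambda\Phi(\lambda).$$

By (2.7), the test (2.4) holds if, in addition, $\lambda\le1-\alpha$ and $\lambda D^2\le(1-\alpha)\sigma_1v^2$. Backtracking loses at most a factor $\beta$, which proves (2.6a). □

When $d_k=-g_k$, we have $D_k\le w_k$ and therefore $\lambda_k\ge\lambda_*$. By (2.5) and (2.6b), projected steepest descent thus lowers the cost error by a factor $1-c/\kappa$ per iteration. An exact line search does at least as well.

For general directions satisfying (2.3), we have $D_k\le\sigma w_k$, and the lemma gives only

$$\delta_k\ge cv_k^2/\sigma^2. \tag{2.8}$$

To do better, we use Powell's observation [Pow.77] that a short step makes the Polak-Ribière coefficient small. Gilbert and Nocedal [GiN.92] based their convergence theory on this property. The next lemma is a quantitative form that allows $I_k$ to change.

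**Lemma 2.4.** If Assumption 2.2 holds, then $D_{k+1}\le\frac14D_k+2w_k+8\sigma u_k$.

*Proof.* We have $\|g_{k+1}-g_k\|\le u_k$, and hence $a_{k+1}\le w_{k+1}\le w_k+2u_k$.

If $a_{k+1}\le8u_k$, then $D_{k+1}\le\sigma a_{k+1}\le8\sigma u_k$.

Otherwise $a'\triangleq\|g_k\|_{I_{k+1}}$ lies between $\frac78a_{k+1}$ and $\frac98a_{k+1}$, so $|\mu_{k+1}|\le a_{k+1}u_k/(a')^2<\frac14$. Since $d_k=-g_k$ on $A_k$, we have $\|d_k\|_{I_{k+1}}\le D_k+a'$. Whether or not a reset occurs,

$$D_{k+1}\le a_{k+1}+\tfrac14(D_k+a')\le\tfrac14D_k+2w_k+4u_k.\qquad\square$$

**Theorem 2.5.** Suppose that Assumption 2.2 holds.

*(a)* If iterations $j,\dots,j+N-1$ are performed and $\underline v$ is the least $v_k$ among them, then

$$N\le C\log(2\sigma)+C\sigma\,\frac{f(x_j)-f(x_{j+N})}{\underline v^2}. \tag{2.9}$$

*(b)* If $f$ is also strongly convex with modulus $1/\kappa$, then

$$f(x_k)-f^*\le2^{\,1-k/(C\kappa\sigma)}\,(f(x_0)-f^*).$$

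*Proof.* *(a)* Let $t_k\triangleq\sigma\delta_k/\underline v^2$ and $E_k\triangleq D_k/(\sqrt\sigma\,\underline v)$, with $D_{j+N}=0$ if the algorithm stops at that iterate. We show that $\log(1+E_k)$ falls by a fixed amount at each iteration, up to a term proportional to $t_k$.

By (2.6a,b) and $D_k\le\sigma w_k$,

$$\delta_k\ge cv_k^2\min\{1/\sigma,\ v_k^2/D_k^2\}. \tag{2.10}$$

Hence either $v_k\le C(\sigma\delta_k)^{1/2}$ or $v_k\le C\delta_k^{1/4}D_k^{1/2}$. In both cases $2w_k\le\frac14D_k+C(\sigma\delta_k)^{1/2}$. Substituting this and (2.6c) into Lemma 2.4 gives

$$D_{k+1}\le(\tfrac12+8\sigma\lambda_k)D_k+C(\sigma\delta_k)^{1/2}+C\sigma(\lambda_k\delta_k)^{1/2}.$$

By (2.6b), $\sigma\lambda_k\le Ct_k$. Dividing by $\sqrt\sigma\,\underline v$, we obtain

$$E_{k+1}\le(\tfrac12+Ct_k)E_k+C(\sqrt{t_k}+t_k). \tag{2.11a}$$

Also, (2.10) gives

$$t_k\ge c\min\{1,E_k^{-2}\}. \tag{2.11b}$$

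Fix a sufficiently small constant $t_*>0$. If $t_k\le t_*$, then $E_k\ge1$ by (2.11b), and so $E_{k+1}\le\frac34E_k$ by (2.11a). In this case $1+E_{k+1}\le\frac78(1+E_k)$. If $t_k>t_*$, then (2.11a) gives $1+E_{k+1}\le(1+Ct_k)(1+E_k)$. After enlarging $C$, both cases yield

$$1+E_{k+1}\le\tfrac78e^{Ct_k}(1+E_k).$$

Consequently,

$$N\log\tfrac87\le\log(1+E_j)+C\sum_{k=j}^{j+N-1}t_k.$$

By (2.8), $D_j\le\sigma v_j\le C\sigma^2\sqrt{\delta_j}$, so $E_j\le C\sigma\sqrt{t_j}$. Thus $\log(1+E_j)\le\log\sigma+C+Ct_j$, and (2.9) follows.

*(b)* By (2.5), $\underline v^2\ge(f(x_{j+N})-f^*)/\kappa$. Since $\log(2\sigma)\le\kappa\sigma$, inequality (2.9) shows that the cost error is at least halved in any $\lceil3C\kappa\sigma\rceil$ consecutive iterations. □

Part *(a)* requires no convexity. It gives $w_k\le\tau$ within $O(\log(2\sigma)+\sigma(f(x_0)-f^*)/\tau^2)$ iterations.

**Removing the factor $\sigma$.** The next section shows that Theorem 2.5*(b)* is sharp. A small change to the algorithm avoids the loss.

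**Proposition 2.6.** Modify Step 2 so that a reset also occurs whenever $\lambda_{k-1}<\lambda_*$. If Assumption 2.2 holds and $f$ is strongly convex with modulus $1/\kappa$, then, for every $\sigma$,

$$f(x_{k+2})-f^*\le(1-c/\kappa)(f(x_k)-f^*).$$

*Proof.* Lemma 2.3 still applies. Either $\lambda_k\ge\lambda_*$, or $d_{k+1}=-g_{k+1}$ and hence $\lambda_{k+1}\ge\lambda_*$. Apply (2.6b) and (2.5) to that iteration. □

**Remark 2.7.** This rule does not disturb the ordinary conjugate gradient method. On an unconstrained strictly convex quadratic with Hessian $H$, $\|H\|\le1$, exact line searches make $d_k$ conjugate to $d_{k-1}$. Hence $\langle d_k,Hd_k\rangle\le\langle g_k,Hg_k\rangle\le\|g_k\|^2=-\langle g_k,d_k\rangle$, and so $\lambda_k\ge1>\lambda_*$. □

## 3. QUADRATIC PROGRAMS THAT ATTAIN THE BOUND.

The construction uses a chain of variables with a tridiagonal Hessian, a familiar device in lower bounds [Nes.04]. Here a front moves along the chain by one position per iteration.

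Ahead of the front, the gradient is negative and nearly doubles at every step. This keeps $\mu_k$ near $2$ and sustains a direction of order $\sigma$ times as long as the free gradient. The variable at the front overshoots and becomes almost active, so the descent test never sees the overshoot. The long direction forces a step-size of order $1/\sigma$. A further almost active variable, of curvature $2/\kappa$, has to use that same step-size.

We first construct the gradients and directions, without reference to bounds.

**Lemma 3.1.** Let $\chi>1/2$. There are positive constants $K,c,C$, depending only on $\chi$ and $\beta$, with the following property. Given $\kappa,\sigma\ge K$ and $N\ge1$, let $\lambda$ be the least integer power of $\beta$ such that $s\triangleq40/\lambda\le\sigma$, and put

$$q\triangleq1-2\lambda/\kappa,\qquad\rho\triangleq2-1/s.$$

There exist a symmetric matrix $H$ of order $N+4$, with eigenvalues in $[2/\kappa,1/2]$, and vectors $g_1,\dots,g_{N+1}$ with no zero components, for which the following holds. Let $S_k\triangleq\{i\mid g_k^i<0\}$, and let $d_k=-sg_k$ on $S_k$ and $d_k=-g_k$ elsewhere. Then, for $1\le k\le N$,

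*(a)* $g_{k+1}=g_k+\lambda Hd_k$ and $-\langle g_k,d_k\rangle=\chi\lambda\langle d_k,Hd_k\rangle$;

*(b)* $\emptyset\ne S_{k+1}\subset S_k$, and $g_{k+1}=\rho g_k$ on $S_{k+1}$;

*(c)* $\|g_k\|=q^{k-1}\|g_1\|$, $\ \|g_k\|_{S_k}^2\le(C/s)\|g_k\|^2$, and $\langle g_k,H^{-1}g_k\rangle\ge c\kappa\|g_k\|^2$.

*Proof.* Note that $s>\beta\sigma$. All limits below are taken as $\min\{\kappa,\sigma\}\to\infty$, and none involves $N$.

*The chain.* Put

$$\theta\triangleq q/\rho,\qquad b\triangleq\frac{\theta+\theta^{-1}}{10}-\frac{\rho-1}{40}.$$

Then $\theta\to1/2$ and $b\to9/40$. On $\ell^2(\mathbb Z)$, define

$$(T\psi)(j)\triangleq b\psi(j)-\tfrac1{10}\big(\psi(j-1)+\psi(j+1)\big).$$

The spectrum of $T$ is $[b-\frac15,b+\frac15]$, which lies in $[2/\kappa,1/2]$ when $K$ is large.

We seek a profile $\phi$ such that

$$q\phi(j-1)=\phi(j)+\lambda(T\psi)(j),\qquad j\in\mathbb Z, \tag{3.1}$$

where $\psi(j)=-s\phi(j)$ for $j\ge0$ and $\psi(j)=-\phi(j)$ for $j<0$.

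Set $\phi(j)=-\theta^j$ for $j\ge0$. Since $\lambda s=40$, equation (3.1) holds for $j\ge1$ by the definition of $b$. With $q'\triangleq q-\lambda/10$, the equations for $j=0$, $j=-1$ and $j\le-2$ are, respectively,

$$q'\phi(-1)=40b-4\theta-1, \tag{3.2a}$$

$$q'\phi(-2)=(1-\lambda b)\phi(-1)-4, \tag{3.2b}$$

$$q'\phi(j-1)=(1-\lambda b)\phi(j)+\tfrac{\lambda}{10}\phi(j+1). \tag{3.2c}$$

These define $\phi(j)$ for $j<0$. We have $\phi(-1)\to6$ and $\phi(-2)\to2$. Hence, for large $K$, (3.2c) shows that $\phi(j)>0$ for all $j<0$.

The characteristic polynomial of (3.2c) is $P(\zeta)=q'\zeta^2-(1-\lambda b)\zeta-\lambda/10$. Its roots satisfy $\zeta_1\to1$ and $\zeta_2\to0$. Moreover,

$$q'(1-\zeta_1)(1-\zeta_2)=P(1)=\lambda\left(b-\tfrac15-\tfrac2\kappa\right),$$

so $s(1-\zeta_1)\to1$. For $m\ge0$ we may write $\phi(-1-m)=C_1\zeta_1^m+C_2\zeta_2^m$, where $C_1\to2$ and $C_2\to4$. Thus $\phi\in\ell^2(\mathbb Z)$ and

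$$\sum_{j<0}\phi(j)^2=(2+o(1))s,\qquad\sum_{j\ge0}\phi(j)^2=\tfrac43+o(1). \tag{3.3a}$$

The part of $\psi$ on $j<0$ has norm $O(\sqrt s)$. It follows that

$$G\triangleq-\langle\phi,\psi\rangle=(\tfrac{10}3+o(1))s, \tag{3.3b}$$

$$Q\triangleq\langle\psi,T\psi\rangle=s^2\,\frac{b-\theta/5}{1-\theta^2}+O(s^{3/2})=(\tfrac16+o(1))s^2. \tag{3.3c}$$

*The slow variable.* Define $W>0$ by

$$W^2\triangleq\frac{\chi\lambda Q-G}{1-2\chi\lambda/\kappa}=\left(\tfrac{10}3(2\chi-1)+o(1)\right)s. \tag{3.4}$$

On $\ell^2(\mathbb Z)\oplus\mathbb R$, take the operator $T\oplus(2/\kappa)$ and the vectors

$$g_k\triangleq q^{k-1}\big(\phi(\cdot-k),\,W\big).$$

The negative components of $g_k$ are the chain positions $i\ge k$, so $d_k=q^{k-1}(\psi(\cdot-k),-W)$.

The first identity in *(a)* follows from (3.1) and the definition of $q$. The second is $G+W^2=\chi\lambda(Q+2W^2/\kappa)$, which is (3.4). Part *(b)* holds because $q/\theta=\rho$. Part *(c)* follows from (3.3a) and (3.4), since the last coordinate alone contributes $\kappa q^{2(k-1)}W^2/2$ to $\langle g_k,H^{-1}g_k\rangle$.

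*Reduction to finite dimension.* For $1\le k\le N+1$, the restrictions of $g_k$ to the positions $i\le0$ lie in the plane spanned by $(\zeta_1^{-i})$ and $(\zeta_2^{-i})$. They are positive sequences, so their pairwise angles are less than $\pi/2$. Hence this plane has an orthonormal basis in which all of them have positive coordinates.

Adjoin to this basis the unit vectors at positions $1,\dots,N$, the normalized sequence $(\theta^i)_{i\ge N+1}$, and the slow coordinate. These $N+4$ orthonormal vectors span a space that contains every $g_k$ and $d_k$, $k\le N+1$. Let $H$ be the matrix of the compression of $T\oplus(2/\kappa)$ to this space.

Compression preserves the spectral bounds and the identities in *(a)*, and it leaves the slow coordinate decoupled. The change of basis also preserves the splitting of each $g_k$ into its positive and negative parts. Hence *(a)*, *(b)* and *(c)* hold in these coordinates. □

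It remains to start this motion from a steepest descent step, and to place the bounds so that $I_k$ corresponds to $S_k$.

**Theorem 3.2.** Fix $\alpha,\beta,\sigma_1,\bar\lambda,\varepsilon$. There are positive constants $K,c,C$, depending only on $\alpha,\beta,\bar\lambda$, with the following property. Let $\kappa,\sigma\ge K$ and $N\ge1$, and put

$$q_0\triangleq1-\frac{80}{\beta\kappa\sigma}.$$

There exist a quadratic $f$ in $n\le CN(\kappa^2+\sigma)q_0^{-2N}$ variables, with Hessian eigenvalues in $[1/\kappa,1]$, and a point $x_0$ satisfying Assumption 2.2, for which Algorithm PCG behaves as follows.

*(a)* For $0\le k\le N$,

$$f(x_k)-f^*\ge c\,q_0^{2k}\,(f(x_0)-f^*).$$

*(b)* No reset occurs in iterations $0,\dots,N$.

*(c)* Exactly one bound is binding at the solution, and its multiplier is positive. That bound is reached at $x_1$, and no other bound is reached by $x_0,\dots,x_N$.

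The same statement holds, with a possibly different $f$, for exact line searches.

*Proof.* Apply Lemma 3.1 with $\chi=1/(2(1-\alpha)\sqrt\beta)$ for the Armijo rule, and with $\chi=1$ for exact line searches. Enlarge $K$ as needed, so that in particular $K\ge4$, $\lambda\le1$ and $q_0\ge1/2$. Since $s>\beta\sigma$, we have $q\ge q_0$. In this proof $g_k$ and $d_k$ denote vectors in $\mathbb R^{N+4}$. Put $e_k\triangleq H^{-1}g_k$ for $k\ge1$, so that $e_{k+1}=e_k+\lambda d_k$.

*The starting variable.* Let $S_1^c$ be the complement of $S_1$. Define

$$g_0\triangleq g_1/s\ \text{ on }S_1,\qquad g_0\triangleq-\frac{\|g_1\|_{S_1}^2}{s\|g_1\|_{S_1^c}^2}\,g_1\ \text{ on }S_1^c.$$

Then $\langle g_0,g_1\rangle=0$, and $\|g_0\|\le\|g_1\|$ by Lemma 3.1*(c)*. Put $d_0\triangleq-g_0$ and

$$e_0\triangleq e_1+\bar\lambda g_0,\quad z_0\triangleq2\sqrt\kappa(2+\bar\lambda)\|g_1\|,\quad h\triangleq\frac{g_0-He_0}{z_0},\quad\xi\triangleq\frac{2z_0}{1-\alpha}.$$

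Since $g_0-He_0=g_0-g_1-\bar\lambda Hg_0$, we have $\|h\|^2\le1/(4\kappa)$. For a scalar $z\ge0$, define

$$F(e,z)\triangleq\tfrac12\langle e,He\rangle+z\langle h,e\rangle+\tfrac14z^2+\xi z. \tag{3.5}$$

Because $|2z\langle h,e\rangle|\le z^2/4+\|e\|^2/\kappa$, the Hessian of $F$ has its eigenvalues in $[1/\kappa,1]$. The minimizer over $z\ge0$ is $(0,0)$, with value $0$ and multiplier $\xi$. Also,

$$\nabla_eF(e_0,z_0)=g_0,\qquad\nabla_eF(e_k,0)=g_k\quad(k\ge1).$$

The points $e_1,\dots,e_N$ and the segment from $e_0$ to $e_1$ lie in the ball $\|e\|\le(\kappa/2+\bar\lambda)\|g_1\|$. On this ball $|\langle h,e\rangle|\le z_0/4$, and hence

$$\frac{\partial F}{\partial z}(e,z)\ge\frac{z_0}{1-\alpha}\qquad\text{for all }z\ge0. \tag{3.6}$$

From (3.5) and Lemma 3.1*(c)*,

$$F(e_0,z_0)\le C\kappa\|g_1\|^2,\qquad F(e_k,0)\ge c\kappa q^{2k}\|g_1\|^2\quad(1\le k\le N). \tag{3.7}$$

Multiplying all the $g_k$ by one small positive number, we may assume that $F(e_0,z_0)\le\varepsilon^2/2$.

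*The bounds.* Lemma 3.1*(c)* gives $\|d_k\|\le C\sqrt\sigma\|g_1\|$. We can therefore choose $\Gamma=C(\kappa+\sqrt\sigma)\|g_1\|$ so that

$$\Gamma^2>2\kappa F(e_0,z_0),\qquad\|g_k\|\le\Gamma/2,\qquad\|e_k+td_k\|\le\Gamma/2 \tag{3.8}$$

for $0\le k\le N$ and $0\le t\le\bar\lambda$. Let $p\triangleq\lceil(2\Gamma/\|g_N\|)^2\rceil$ and $\ell\triangleq\Gamma/\sqrt p$. Let $J$ be the isometry that replaces each component $e^i$ by $p$ copies of $e^i/\sqrt p$.

The variables of our problem are $x=(y,z)\ge0$, with $y\in\mathbb R^{(N+4)p}$. Their number satisfies the stated bound. Writing $y'=y-\ell\mathbf1$, where $\mathbf 1$ is the vector of ones, define

$$f(y,z)\triangleq F(J^Ty',z)+\tfrac14\|y'-JJ^Ty'\|^2,\qquad x_0\triangleq(\ell\mathbf1+Je_0,\ z_0).$$

The Hessian eigenvalues remain in $[1/\kappa,1]$. The solution is $(\ell\mathbf1,0)$, with $f^*=0$, and Assumption 2.2 holds. We will show that

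$$x_k=(\ell\mathbf1+Je_k,\ 0),\qquad1\le k\le N, \tag{3.9}$$

and that the $y$-part of the search direction is $Jd_k$.

Two consequences of (3.8) will be used. First, along such a direction, every component of $y$ stays in $[\ell/2,3\ell/2]$ for step-sizes up to $\bar\lambda$. Second, if a component of $y$ is clipped at a larger step-size, then all $p$ of its copies are clipped. The distance to the solution is then at least $\Gamma$, and the cost exceeds $f(x_0)$. Thus clipping of $y$ affects neither line search.

*The first iteration.* The direction is the negative gradient. By (3.6), the $z$-component of $r_0$ is $z_0$. Hence $z_0\le w_0\le\varepsilon$, and $z$ is almost active. It reaches zero at a step-size less than $1$. Moreover,

$$\Phi_0(\bar\lambda)=\bar\lambda\|g_0\|^2+z_0\frac{\partial F}{\partial z}(e_0,z_0)\ge\frac{z_0^2}{1-\alpha}.$$

Since $\bar\lambda\|g_0\|\le z_0$, the Lipschitz condition gives

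$$f(x_0)-f(x_0(\bar\lambda))\ge\Phi_0(\bar\lambda)-\tfrac12(\bar\lambda^2\|g_0\|^2+z_0^2)\ge\alpha\Phi_0(\bar\lambda).$$

So the Armijo rule accepts $\bar\lambda$.

An exact line search also selects $\bar\lambda$. Indeed, $t\mapsto F(e_0-tg_0,0)$ is minimized at $\bar\lambda$ because $\langle g_1,g_0\rangle=0$. While $z$ is still positive, the cost exceeds this function, by (3.6). Thus (3.9) holds for $k=1$.

*The later iterations.* Suppose that (3.9) holds up to index $k\le N$, with the stated directions at the earlier iterations. By (3.6), $z$ belongs to $A_k$ and stays at zero. It contributes nothing to $w_k$, $\mu_k$ or $\Phi_k$.

The components of $Jg_k$ are at most $\ell/2$ in magnitude, so the $y$-part of $r_k$ is $Jg_k$. Hence

$$\varepsilon\ge w_k=\|g_k\|\ge\|g_N\|\ge2\ell.$$

Every component of $y$ is therefore below the threshold in (2.1), and $I_k$ consists exactly of the copies of the indices in $S_k$.

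If $k=1$, then $g_1=sg_0$ on $S_1$, so $\mu_1=s(s-1)$. On $S_1$,

$$-g_1+\mu_1d_0=-sg_1.$$

If $k>1$, Lemma 3.1*(b)* gives $\mu_k=\rho(\rho-1)$. On $S_k$,

$$-g_k+\mu_kd_{k-1}=-\big(1+(\rho-1)s\big)g_k=-sg_k.$$

Since $1\le s\le\sigma$, both tests in (2.3) are passed. The $y$-part of the search direction is therefore $Jd_k$.

By Lemma 3.1*(a)*, the cost along this direction is minimized at $\chi\lambda$. For exact line searches, this equals $\lambda$. For the Armijo rule, $\Phi_k(t)=-t\langle g_k,d_k\rangle$ on $[0,\bar\lambda]$. Hence a trial step $t$ is accepted precisely when

$$t\le2(1-\alpha)\chi\lambda=\lambda/\sqrt\beta.$$

The largest power of $\beta$ with this property is $\lambda$. In both cases $\lambda_k=\lambda$, which completes the induction.

This proves *(b)* and *(c)*. Part *(a)* follows from (3.7). □

**Corollary 3.3.** Consider problems of arbitrary dimension that satisfy Assumption 2.2 and are strongly convex with modulus $1/\kappa$. Let $K$ be as in Theorem 3.2.

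*(a)* For $\kappa,\sigma\ge K$ and $\tau$ below a fixed constant, the worst-case number of iterations that Algorithm PCG needs to achieve $f(x_k)-f^*\le\tau(f(x_0)-f^*)$ is

$$\Theta\big(\kappa\sigma\log(1/\tau)\big).$$

The worst case over quadratic $f$ has the same order.

*(b)* Suppose that the second test in (2.3) is omitted. For every $N$ there is a quadratic problem with $\kappa=K$ on which $f(x_N)-f^*\ge c(f(x_0)-f^*)$, where $c>0$ does not depend on $N$. This holds for both the Armijo rule and exact line searches.

*Proof.* Part *(a)* combines Theorems 2.5*(b)* and 3.2*(a)*. For *(b)*, apply Theorem 3.2 with $\sigma$ so large that $q_0^{2N}\ge1/2$. By Theorem 3.2*(b)*, omitting the test does not change these iterates. □

**Remark 3.4.** The map $J$ is the refinement of a piecewise constant control, written in coordinates in which the Euclidean norm is the $L_2$ norm. Such coordinates are used for the optimal control problem in [ScP.95, Section 3]. Refinement shrinks the individual components by $\sqrt p$ but leaves $w_k$ unchanged. The test (2.1) then treats every variable with a positive partial derivative as almost active.

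In our examples, $A_k$ differs from the binding set of the solution for all $1\le k\le N$. The dimension bound in Theorem 3.2 thus shows that identification can take of order $\kappa\sigma\log n$ iterations, once $n$ exceeds a fixed power of $\kappa\sigma$. Since $n>N$, the customary restart every $n$ iterations does not affect these examples. □

## 4. CONCLUSION

Under Assumption 2.2, for large $\kappa$ and $\sigma$ and unrestricted dimension, the projected Polak-Ribière method with the Armijo rule has worst-case complexity of order $\kappa\sigma\log(1/\tau)$. This is better by a factor $\sigma$ than the estimate given by the direction tests alone, and worse by a factor $\sigma$ than the bound for projected steepest descent. A large $\sigma$, chosen so that resets are rare near the solution, therefore has a proportional worst-case cost before the active set is identified. Resetting after a very short step removes that cost.

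Our constants are not optimized, and the examples do not describe typical performance. We have not determined whether the lower bound survives other choices of the denominator in (2.2). For exact line searches, we have proved the lower bound but not a matching upper bound.
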